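# Online multimodal dictionary learning without a data model: global guarantees and the price of sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online multimodal (Tucker) dictionary learning on arbitrary streams of tensors of fixed order and norm at most one. The reference is any dictionary with $J$ atoms in total, each of norm at most one, coded with an $\ell_1$ penalty $\lambda$. The learner keeps $KJ$ atoms per mode and uses a penalty $\tau<\lambda$. It must match the reference loss on all but a small expected fraction of the samples.

We give one-pass learners whose factor $K$ depends neither on $J$ nor on the dimensions, and whose running time is polynomial for fixed penalties. In every order, $\tau=\lambda^{3+o(1)}$ is reached with $K$ polynomial in $1/\lambda$, and any $\tau<\lambda$ is reached with a larger $K$.

For order two, we determine the trade-off up to logarithmic factors: $\log K$ is of order $1+\tau^2/\lambda^4$ when $\tau\le\lambda/2$. The lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and also covers batch algorithms. In that order, $\tau$ proportional to $\lambda^{2+\gamma}$ is reached in fully polynomial time for each fixed $\gamma>0$.

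*Keywords:* tensor, online dictionary learning, global guarantee, overcompleteness, hardness of approximation

## 1. Introduction

A multimodal dictionary represents a tensor as a sparse combination of outer products, with one atom taken from each mode. With $J_n$ atoms in mode $n$, it offers $\prod_nJ_n$ patterns while storing only $\sum_nJ_n$ vectors.

Traoré, Berar and Rakotomamonjy [1] proposed to learn such dictionaries from a stream. They sought a method that is as accurate as batch learning, needs no low-rank assumption, and leaves the dictionary sizes free. Their theoretical result concerns stationary points, which may be poor: the zero dictionary is a local minimum of their objective. We ask whether an efficient online learner can compete with the *best* multimodal dictionary on arbitrary data, and at what cost.

Earlier guarantees fall into two classes.

The first class is local or model-based. The online methods of [1, 2, 3] come with stationarity results. The identifiability theorem of [4] and the online CP method of [5] assume random coefficients and work near a generating dictionary.

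The second class is global and needs no model. Conditions certifying global optimality of separable dictionaries are given in [6], without a polynomial-time guarantee. The method of [8] learns a decoder that is not a dictionary. The closest work is that of Bhaskara and Tai [7], for vectors in the batch setting. They compete with $m$ atoms and $k$-sparse bounded codes using $O(mk^2)$ atoms and sparsity $O(k^2)$, at fixed accuracy. On vectorized tensors this means $m=\prod_nJ_n$ unstructured atoms, so the multimodal saving disappears. On the negative side, the hardness results of [9, 10] concern one mode, count nonzero coefficients, and allow no extra atoms.

Our contributions are the following.

1. For every fixed order, we give one-pass learners that compete with all multimodal dictionaries using $O(\sum_nJ_n)$ atoms, in polynomial time for fixed penalties and accuracy. We know of no earlier guarantee of this kind, even in the batch setting.
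2. With polynomial overcompleteness, it suffices to cube the penalty, up to logarithms. The exponent does not grow with the order.
3. For order two, we match the trade-off between sparsity and overcompleteness by an NP-hardness result, up to logarithmic factors in $\log K$. The critical exponent is exactly two.

## 2. Notations

Tensors lie in $\mathbb R^{I_1\times\dots\times I_N}$, and $D=\prod_nI_n$. The mode-$n$ matricization of $\mathcal R$ is $\mathbf R^{(n)}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write
$$\mathcal R(v_1,\dots,v_N)=\langle\mathcal R,v_1\otimes\dots\otimes v_N\rangle,\qquad |v|_n=\|\mathbf R^{(n)T}v\|.$$
For vectors in the unit ball, changing one argument at a time gives
$$|\mathcal R(v_1,\dots,v_N)-\mathcal R(v'_1,\dots,v'_N)|\le\sum_n|v_n-v_n'|_n.\tag{1}$$

A dictionary $A=(\mathbf A^{(1)},\dots,\mathbf A^{(N)})$ consists of matrices whose columns, the atoms, have norm at most one.

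- $\mathbb A_J$ is the set of dictionaries with at most $J$ atoms over all modes together.
- $\|\mathcal R\|_A$ is the maximum of $|\mathcal R(a_1,\dots,a_N)|$ over atoms $a_n$ of $\mathbf A^{(n)}$. It is zero if a mode is empty.

The letters $c,C$ denote positive constants, absolute unless subscripted.

## 3. Multimodal dictionary learning

### 3.1. The loss

The loss of a sample and the risk under a distribution $\mathbb P$ are
$$l_\lambda(\mathcal X,A)=\min_{\mathcal G}\tfrac12\|\mathcal X-\mathcal G\times_1\mathbf A^{(1)}\cdots\times_N\mathbf A^{(N)}\|_F^2+\lambda\|\mathcal G\|_1,\qquad f_\lambda(A)=\mathbb E_{\mathbb P}\,l_\lambda(\mathcal X,A).$$
This is the objective of [1], with the ridge penalty on the atoms replaced by the norm constraint of [2]. For samples of norm one, $\lambda^{-2}$ plays the role of the sparsity (see Section 5.2).

### 3.2. The online problem

Fix $0<\tau<\lambda\le1$, $0<\varepsilon<1$ and $J$. In round $t$, the learner commits to a dictionary $B_t$ and then receives $\mathcal X_t$.

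We call the learner *competitive*, with overcompleteness $K$ and period $T$, if each $B_t$ has at most $KJ$ atoms per mode and, for every stream,
$$\mathbb E\max_{A\in\mathbb A_J}\#\{t\le T:\ l_\tau(\mathcal X_t,B_t)>l_\lambda(\mathcal X_t,A)\}\le\varepsilon T.\tag{2}$$
The expectation is over the learner's coins. The learner restarts after $T$ rounds, so its memory does not grow with the stream. The reference $A$ may change between periods.

### 3.3. Algorithm

As in [1, 2], each round has a coding step and an update step. Our updates differ from those of [1], about whose algorithm we make no claim.

#### 3.3.1. Sparse coding

The coder uses a tolerance $\tau'>\tau$. Unless stated otherwise, $\tau'=2\tau$.

**Algorithm 1: Sparse coding**

1. Start with an empty working set and the residual $\mathcal R=\mathcal X_t$.
2. While $\|\mathcal R\|_{B_t}>\tau'$:
   - take the lexicographically first tuple of atoms with $|\mathcal R(b_1,\dots,b_N)|>\tau'$, *mark* its atoms, and add it to the working set;
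   - minimize the objective with penalty $\tau$ over codes supported on the working set, and let $\mathcal R$ be the residual.
3. Return the code and $\mathcal R_t=\mathcal R$.

#### 3.3.2. Update by appending

This update starts from an empty dictionary and has two variants.

- *Rank-one variant, with parameter $\eta$.* Put $\mathcal R'=\mathcal R_t$. Search for unit vectors with $\mathcal R'(x_1,\dots,x_N)\ge\eta/2$, as described in Appendix A. If the search succeeds, subtract $\frac\eta2x_1\otimes\dots\otimes x_N$ from $\mathcal R'$, append each $x_n$ to mode $n$, and repeat.
- *Spectral variant, with parameter $\sigma$.* Append to mode $n$ the left singular vectors of $\mathbf R_t^{(n)}$ whose singular values exceed $\sigma$.

#### 3.3.3. Update by reweighting

This update adapts Clarkson's method [12]. Each mode keeps a pool of weighted candidates in the unit ball. Initially the pool contains only $0$, with weight one.

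After coding, a deterministic *test* marks further atoms and returns one set $F_n$ per mode. The test has *size* $s$ if the following conditions hold.

- (T1) The coder and the test together mark at most $s$ atoms per mode.
- (T2) Deleting an unmarked atom from the dictionary changes no set $F_n$.
- (T3) No atom of mode $n$ belongs to $F_n$.

The tests and pools are specified in the appendices. Every test repeatedly marks the first atom that violates a condition, so (T2) holds automatically.

**Algorithm 2: One round of reweighting**

1. In each mode, draw $KJ$ atoms independently from the pool, in proportion to the weights.
2. Receive $\mathcal X_t$. Run Algorithm 1 and the test.
3. Double the weight of every mode-$n$ candidate that lies in $F_n$.
4. Add the new candidates, each with weight one.

## 4. Theoretical results

We work under the following assumptions.

- The stream is fixed in advance and $\|\mathcal X_t\|_F\le1$. Nothing else is assumed about it.
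- The order $N$ is a constant.
- The running times of our learners count arithmetic operations. Singular value decompositions and convex quadratic programs are treated as exact polynomial-time primitives.

*Polynomial time* means polynomial in $D$, $J$ and $1/\varepsilon$ for fixed $\lambda,\tau$. *Fully polynomial time* means polynomial in $1/\lambda$ as well. All our learners have period
$$T\le J\cdot\mathrm{poly}\big(1/\varepsilon,\ 1/(\lambda-\tau),\ \log(2JD)\big).$$

**Theorem 1 (polynomial overcompleteness).** *In every order, there are deterministic competitive learners with $K=\mathrm{poly}(1/\lambda)/\varepsilon$ that store only their dictionary between rounds and achieve:*

*(a) $\tau\ge c_N\lambda^3/\log^{3N}(2/\lambda)$, in polynomial time;*

*(b) $\tau=c_N\lambda^{N+1}$, in fully polynomial time.*

**Theorem 2 (any smaller penalty).** *In every order and for all $\tau<\lambda$, there is a polynomial-time competitive learner with*
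$$K\le\varepsilon^{-1}\exp\big(CN^2/(\lambda-\tau)^2\big).$$

**Theorem 3 (order two).** *Let $N=2$.*

*(a) For each fixed $\gamma>0$, there is a fully polynomial-time competitive learner with $\tau=c_\gamma\lambda^{2+\gamma}$ and $K=\mathrm{poly}(1/\lambda)/\varepsilon$.*

*(b) For all $\tau\le\lambda/2$, there is a polynomial-time competitive learner with*
$$K\le\varepsilon^{-1}\exp\big(C(1+\tau^2/\lambda^4)\log(2/\tau)\big).$$

**Theorem 4 (hardness).** *There is $c>0$ with the following property. Fix $N\ge2$, $0<\tau\le\lambda\le c$ and*
$$1\le K\le\lambda^6\exp(c\,\tau^2/\lambda^4).\tag{3}$$
*Suppose that a randomized algorithm is given $J$ and independent samples from an arbitrary distribution on the unit ball. Suppose that it returns, in time polynomial in $D$ and $J$, a dictionary $B$ with at most $KJ$ atoms per mode such that*
$$\mathbb Ef_\tau(B)\le\min_{A\in\mathbb A_J}f_\lambda(A)+0.02.$$
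*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

By Section 5.1, Theorem 4 applies to competitive learners with $\varepsilon\le0.04$ and polynomial period. Fix such an $\varepsilon$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As $\lambda\to0$, the least overcompleteness attainable in polynomial time is as follows.

| Order | Learner's penalty | Least $K$ |
|---|---|---|
| $N\ge2$ | $\tau=\lambda/2$ | $\exp(\Theta_N(\lambda^{-2}))$ |
| $N=2$ | $\tau=\lambda^\alpha$, $1<\alpha<2$ | $\exp(\lambda^{2\alpha-4+o(1)})$ |
| $N=2$ | $\tau=\lambda^\alpha$, $\alpha>2$ | at most $\mathrm{poly}(1/\lambda)$ |
| $N\ge3$ | $\tau=\lambda^\alpha$, $\alpha>3$ | at most $\mathrm{poly}(1/\lambda)$ |

### Sketch of the proof

*First step.* Call round $t$ *bad* for $A$ if $\|\mathcal R_t\|_A>\lambda$. By duality, only bad rounds contribute to (2). We charge each bad round to a single atom of $A$. This yields the sum of the $J_n$ instead of their product.

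*Second step.* For Theorem 1(a), we split each reference atom into scales. A piece at scale $j$ costs about $2^j$ to code and has correlation about $2^{-j}$ with the new atoms. Both quantities multiply across modes, so one threshold on the total scale serves every order.

*Third step.* For Theorems 2 and 3, the test certifies that the residual is small on all products of vectors outside the sets $F_n$. Reweighting ensures that no candidate falls in $F_n$ often. The overcompleteness is governed by the size of the test.

*Fourth step.* For Theorem 4, we use the fact that an orthogonal matrix has a diagonal code in many pairs of bases. Choosing these bases consistently across samples encodes a unique game.

## 5. Extensions

### 5.1. Independent samples

Suppose that the samples are independent with law $\mathbb P$, as in [1]. Losses lie in $[0,1/2]$ and $B_t$ is independent of $\mathcal X_t$. For $t$ uniform in $\{1,\dots,T\}$, (2) therefore gives the global bound
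$$\mathbb Ef_\tau(B_t)\le\min_{A\in\mathbb A_J}f_\lambda(A)+\varepsilon/2.$$

### 5.2. Sparse approximation

Suppose that $A$ approximates $\mathcal X_t$ with squared error $e_t$ using a code of $\ell_1$ norm at most $\sqrt k$. This covers $k$-sparse codes of Frobenius norm at most one. Take $\lambda=\delta/\sqrt k$.

Our proofs bound the number of bad rounds. In every other round, Property 1 shows that Algorithm 1 has squared error at most $e_t+2\delta$. For fixed $\delta$, its number of nonzero coefficients is:

- $k^{3+o(1)}$ in Theorem 1(a);
- $O(k^{2+\gamma})$ in Theorem 3(a);
- $O(k)$ in Theorem 2 with $\tau=\lambda/2$.

### 5.3. Positivity constraints

Theorem 2 also holds when all atoms and codes must be nonnegative. Remove the absolute values from $\|\cdot\|_A$, from Algorithm 1 and from (4). In Property 3, project onto the nonnegative part of the unit ball. The proofs are otherwise unchanged.

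## 6. Conclusion

On any bounded stream, a one-pass learner can compete with the best multimodal dictionary, given a smaller penalty and a constant factor of extra atoms. For order two, polynomial overcompleteness costs a squaring of the penalty. No polynomial-time method, online or batch, has a better exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For higher orders we only locate the exponent in $[2,3]$, and the exponent $3$ is not reached in fully polynomial time. The constants are large, and we report no experiments.

## Appendix A. Complexity (in time) analysis

Algorithm 1 performs at most $(\tau'-\tau)^{-2}$ iterations, by Property 1. Each one scans at most $(KJ)^N$ tuples and solves one quadratic program.

The pools have size at most $(1+32T/\sigma^2)^{4/\sigma^2}$ in Theorems 2 and 3(b), and $I_n(T+1)^q$ in Theorem 3(a). Here $\sigma$ depends only on $N,\lambda,\tau$, and $q$ only on $\gamma$. The tests use linear algebra in dimension at most $D$. The exception is Theorem 3(b), which uses dimension $D^m$ with $m=m(\lambda,\tau)$.

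The rank-one search works as follows. In each mode, keep the span of the left singular vectors of $\mathbf R'^{(n)}$ with singular value above $\eta/(4N)$. Its dimension is at most $16N^2/\eta^2$. Then enumerate symmetric $1/(4N)$-nets of the unit spheres of these spaces, at a cost of $\exp(O_N(\eta^{-2}))$.

Suppose that $|\mathcal R'|$ exceeds $\eta$ on some tuple of unit vectors. By (1), its maximum on the retained spaces exceeds $3\eta/4$. Passing to the nets loses at most a quarter of that maximum, so the search succeeds. Hence $|\mathcal R'|\le\eta$ on all unit vectors when the update stops.

## Appendix B. Useful properties

**Property 1.** *Algorithm 1 stops after at most $(\tau'-\tau)^{-2}$ iterations, and $\|\mathcal R\|_F\le1$. If $\|\mathcal R\|_A\le\lambda$, the objective value $v$ of its code satisfies $l_\tau(\mathcal X,B)\le v\le l_\lambda(\mathcal X,A)$.*

*Proof.* Giving a violating tuple the coefficient $\pm(\tau'-\tau)$ lowers the objective by at least $(\tau'-\tau)^2/2$. The objective starts at most at $1/2$, which gives the first two claims.

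Optimality on the working set gives $\langle\mathcal R,\mathcal X-\mathcal R\rangle=\tau\|\mathcal G\|_1$. Thus $v=\langle\mathcal R,\mathcal X\rangle-\frac12\|\mathcal R\|_F^2$. If $\mathcal Y$ has the code $\mathcal G'$ in $A$, then
$$\tfrac12\|\mathcal X-\mathcal Y\|_F^2\ge\langle\mathcal R,\mathcal X-\mathcal Y\rangle-\tfrac12\|\mathcal R\|_F^2\ge v-\lambda\|\mathcal G'\|_1.\qquad\square$$

In Algorithm 2, let $H$ be the largest number of doublings received by a candidate in one period. Let $P$ be a deterministic bound on the pool sizes.

**Property 2.** *Suppose that the test has size $s$ and that, on every run, each $A\in\mathbb A_J$ has at most $JQ(H+1)$ bad rounds. Then (2) holds, even with all bad rounds counted, provided that*
$$K=\lceil4NQs/\varepsilon\rceil,\qquad T\ge2JQ(N\log_2P+1)/\varepsilon.$$

*Proof.* Fix a mode and a round, and condition on the past. Let $p$ be the sampling distribution. We use the leave-one-out argument of [13].

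Draw $KJ+1$ atoms in this mode. Suppose that the $i$th atom lies in the set $F_n$ computed without it. By (T2) and (T3), it is marked in the run on all the atoms. This event has probability $\mathbb E\,p(F_n)$ for each $i$. Hence (T1) gives $\mathbb E\,p(F_n)\le s/(KJ)$.

Doubling multiplies the total weight by $1+p(F_n)$. The final total weight is therefore at most $P\prod_t(1+p_t(F_{n,t}))$. Taking logarithms and summing over the modes gives
$$\mathbb EH\le N\log_2P+2NTs/(KJ).$$
Thus $JQ(\mathbb EH+1)\le\varepsilon T$, and Property 1 applies. $\square$

For our pools, $\log P$ is logarithmic in $T$. This gives the period stated in Section 4.

We now define the first pool. Fix $0<\sigma\le1$, and let $\Pi$ be the projection onto the unit ball. A *move* in mode $n$ is a map $v\mapsto\Pi(v\pm\sigma u/2)$. Here $u$ is a left singular vector of a past $\mathbf R^{(n)}_t$ with singular value above $\sigma/4$. The *$\sigma$-pool* consists of the vectors reachable from $0$ in at most $4/\sigma^2$ moves.

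**Property 3.** *Use the $\sigma$-pools. Suppose that the test ensures*
$$|\mathcal R(v_1,\dots,v_N)|\le\lambda-N\sigma\quad\text{whenever }\|v_n\|\le1\text{ and }v_n\notin F_n\text{ for all }n.\tag{4}$$
*Then the bound on bad rounds in Property 2 holds with $Q=5/\sigma^2$.*

*Proof.* We use the perceptron argument [11]. Give each atom $a$ of $A$ a proxy $\hat a$ in the pool, initially $0$. Put $e=a-\hat a$, so that $\|e\|\le2$.

Let $s_i,u_i$ be the singular values and left singular vectors of $\mathbf R_t^{(n)}$. If $|e|_n>\sigma$, then
$$\sigma^2<\sum_is_i^2\langle u_i,e\rangle^2\le\max_{s_i>\sigma/4}\langle u_i,e\rangle^2+\sigma^2/4.$$
So some move lowers $\|e\|^2$ by at least $\sigma^2/4$. Apply it to $\hat a$ after the round.

Each proxy moves at most $4/\sigma^2$ times, so it stays in the pool. Each of its values lies in $F_n$ in at most $H$ rounds. Outside $5J\sigma^{-2}(H+1)$ rounds, no proxy moves or lies in $F_n$. In such a round, (1) and (4) give $\|\mathcal R\|_A\le\lambda$. $\square$

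**Property 4.** *Let $\Delta\ge1$ and $r\ge\Delta^2(H+1)$. Let $\mathbf M_1,\dots,\mathbf M_r$ be positive semidefinite with $\|\mathbf M_i\|_F\le\Delta$. Consider the products $\mathbf M_{i_j}\cdots\mathbf M_{i_1}$ with $i_1<\dots<i_j$ and $1\le j\le q$. Suppose that every column $w$ of such a product satisfies $\|\mathbf M_iw\|>\|w\|$ for at most $H$ indices $i>i_j$. Then*
$$\Big\|\frac1r\sum_i\mathbf M_i\Big\|\le6\cdot3^q\Delta^{2/q}.$$

*Proof.* Let $\mathbf\Gamma$ be the block matrix with blocks $\mathbf M_i^{1/2}\mathbf M_{i'}^{1/2}$. It is positive semidefinite and has norm $\|\sum_i\mathbf M_i\|$. Let $\mathbf L$ be its strictly lower block-triangular part, and put $\mathbf S=\mathbf L+\frac\Delta2\mathbf I$. Then $\mathbf S+\mathbf S^T\succeq\mathbf\Gamma$, so $\|\mathbf\Gamma\|\le2\|\mathbf S\|$.

*Lower bound on $\|\mathbf S^q\|$.* We prove an inequality of Kallman–Rota type [14]. For $h>0$ and all $y$, we have $\|(\mathbf I+h\mathbf S)y\|\ge\|y\|$. Taking $y=(\mathbf I-h\mathbf S)x$ gives
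$$h\|\mathbf Sx\|\le2\|x\|+h^2\|\mathbf S^2x\|.$$
Optimizing $h$ yields $\|\mathbf Sx\|^2\le8\|x\|\|\mathbf S^2x\|$. Iterating from a top singular vector gives
$$\|\mathbf S^q\|\ge8^{-q(q-1)/2}\|\mathbf S\|^q\ge(3^{-q}\|\mathbf S\|)^q.$$

*Upper bound on $\|\mathbf S^q\|$.* Let $E_j$ be the sum of the Frobenius norms of the products of length $j$, with $E_0=1$. For such a product $\mathbf W$, the hypothesis gives
$$\sum_{i>i_j}\|\mathbf M_i\mathbf W\|_F^2\le(r+H\Delta^2)\|\mathbf W\|_F^2\le2r\|\mathbf W\|_F^2.$$
Together with Cauchy–Schwarz and $E_1\le r\Delta$, this gives $E_j\le\Delta(2r)^j$ for $j\le q$.

The block $(i_j,i_0)$ of $\mathbf L^j$ is the sum of $\mathbf M_{i_j}^{1/2}\mathbf M_{i_{j-1}}\cdots\mathbf M_{i_1}\mathbf M_{i_0}^{1/2}$ over increasing indices. Its norm is at most $\Delta E_{j-1}$. Hence $\|\mathbf L^j\|\le r\Delta E_{j-1}\le\Delta^2(2r)^j$. The binomial formula now gives
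$$\|\mathbf S^q\|\le\Delta^2(2r+\Delta/2)^q\le\Delta^2(3r)^q.$$
Comparing the two bounds proves the claim. $\square$

**Property 5.** *Let $k\ge3$, $0<\theta\le1$, $h^2=\theta/24$ and $p=e^{-(k-2)h^2/2}$. Let $g$ be uniform on the unit sphere of $\mathbb R^k$. For unit vectors with $|\langle b,b'\rangle|\ge\theta$,*
$$\Pr(|\langle b,g\rangle|\ge h)\le p,\qquad\Pr(|\langle b,g\rangle|\ge h,\ |\langle b',g\rangle|\ge h)\ge p_2:=\frac\theta{4\pi}p^{2-\theta/2}.$$

*Proof.* Project $g$ onto a plane containing $b$ and $b'$. The squared radius exceeds $x$ with probability $(1-x)^{(k-2)/2}$. The angle is uniform and independent of the radius. The first bound follows.

Assume $\langle b,b'\rangle\ge\theta$. With probability $\theta/(4\pi)$, the angle is within $\theta/4$ of the bisector. Both squared cosines are then at least $(1+\theta/2)/2$. It therefore suffices that the squared radius exceed $x=2h^2/(1+\theta/2)$. Finally,
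$$-\ln(1-x)\le x+x^2\le2h^2(1-\theta/3)+4h^4=h^2(2-\theta/2).\qquad\square$$

## Appendix C. Polynomial overcompleteness: proof of Theorem 1

### C.1. The rank-one variant

Let $\eta=2^{-h}$, where $h\ge0$ is the least integer with $3^{N+1}(2h+1)^N\eta\le\lambda$. Then $\eta\ge c_N\lambda/\log^N(2/\lambda)$. Put $\tau'=2\tau=\eta^3$ and $\ell=2h$.

Each subtraction lowers $\|\mathcal R'\|_F^2$ by at least $\eta^2/4$. So a round appends at most $4/\eta^2$ tuples $(x_{i,1},\dots,x_{i,N})$. By Appendix A, all vectors $y_1,\dots,y_N$ satisfy
$$|\mathcal R_t(y_1,\dots,y_N)|\le\eta\prod_n\|y_n\|+\frac2\eta\max_i\prod_n|\langle x_{i,n},y_n\rangle|.\tag{5}$$

*First step: corrections.* Fix $A\in\mathbb A_J$. For each atom $a$ and each $0\le j\le\ell$, maintain a vector $e_j$, initially equal to $a$. These vectors serve only the analysis.

After each update, while some current atom $x$ of the same mode has $|\langle x,e_j\rangle|>2^{-j}$, replace $e_j$ by $e_j-2^{-j}\operatorname{sign}(\langle x,e_j\rangle)\,x$.

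Each correction lowers $\|e_j\|^2$ by at least $4^{-j}$, so $e_j$ is corrected at most $4^j$ times. It follows that $\|e_j\|\le1$, and that $a-e_j$ is a combination of learned atoms with $\ell_1$ weight at most $2^j$. Also, $e_0=a$ throughout. At most $J\sum_{j\le\ell}4^j\le2J\eta^{-4}$ rounds cause a correction.

*Second step: the other rounds are not bad.* Suppose that round $t$ causes no correction. Write $a=\sum_{j=0}^\ell y_j$, where $y_j=e_j-e_{j+1}$ for $j<\ell$ and $y_\ell=e_\ell$. These pieces have three properties:

- $\|y_j\|\le2$;
- $|\langle x,y_j\rangle|\le2\cdot2^{-j}$ for every atom $x$ appended to that mode in round $t$;
- for $j<\ell$, $y_j$ is a combination of atoms of $B_t$ with $\ell_1$ weight at most $3\cdot2^j$.

Expand $\mathcal R_t(a_1,\dots,a_N)$ into $(\ell+1)^N$ terms, indexed by the scales $(j_1,\dots,j_N)$.

If $\sum_nj_n<\ell$, the term has absolute value at most $3^N2^\ell\tau'=3^N\eta$. Otherwise, (5) bounds it by
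$$2^N\eta+(2/\eta)\,2^N2^{-\ell}=3\cdot2^N\eta.$$
Hence $\|\mathcal R_t\|_A\le3^{N+1}(\ell+1)^N\eta\le\lambda$.

We may therefore take $T=\lceil2J/(\varepsilon\eta^4)\rceil$ and $K=8/(\varepsilon\eta^6)$.

### C.2. The spectral variant

Put $\sigma=\lambda/2^{N+1}$ and $\tau'=2\tau=\sigma^{N+1}$. Use a single vector $e$ per atom, with $\sigma$ in place of $2^{-j}$. At most $J/\sigma^2$ rounds cause a correction.

In any other round, splitting the singular values at $\sigma$ gives $|e|_n^2\le2\sigma^2$. The vector $a-e$ has norm at most $2$ and $\ell_1$ weight at most $1/\sigma$ in $B_t$. Replacing $a$ by $a-e$ one mode at a time gives
$$\|\mathcal R_t\|_A\le\tau'\sigma^{-N}+(2^N-1)\sqrt2\,\sigma\le\lambda.$$
A round appends at most $\sigma^{-2}$ atoms per mode. Take $T=\lceil J/(\varepsilon\sigma^2)\rceil$ and $K=1/(\varepsilon\sigma^4)$. $\square$

## Appendix D. Any smaller penalty: proof of Theorem 2

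Put $\sigma=(\lambda-\tau)/(2N+1)$ and $\tau'=\tau+\sigma$, and use the $\sigma$-pools.

The test scans the atoms of mode $n$ in order. It marks an atom as a *centre* if its $|\cdot|_n$-distance to every earlier centre exceeds $\sigma$. Let $F_n$ be the set of vectors at distance more than $\sigma$ from all the centres. Then (T3) holds. By Theorem I below and Property 1, the size is at most $\sigma^{-2}+e^{C/\sigma^2}$.

If $v_n\notin F_n$ for all $n$, then (1) gives
$$|\mathcal R(v_1,\dots,v_N)|\le\tau'+N\sigma=\lambda-N\sigma.$$
Properties 2 and 3 complete the proof. $\square$

## Appendix E. Order two: proof of Theorem 3

The residual is now a matrix $\mathbf R$, with $\|\mathbf R\|_F\le1$ and $\|\mathbf R\|_B\le2\tau$.

### E.1. The fully polynomial learner

*First step: the test.* Let $\ell\ge1$ be the least integer with $4^{\ell-1}\ge\ell/(2\tau^2)$, so that $\ell=O(\log(2/\tau))$. Start with $\mathbf Z=0$, and write
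$$\mathbf W_j=2^j(\mathbf Z+4^j\mathbf I)^{-1},\qquad0\le j<\ell.$$
While some mode-1 atom $b$ satisfies $\|\mathbf R\mathbf W_j\mathbf R^Tb\|>2\tau$ for some $j$, mark the first such atom and add $\mathbf R^Tbb^T\mathbf R$ to $\mathbf Z$. An atom may be chosen repeatedly.

The potential $\sum_j2^j\operatorname{tr}(\mathbf R\mathbf W_j\mathbf R^T)$ is nonnegative and starts at most at $\ell$. None of its terms increases. By the Sherman–Morrison formula, with $v=\mathbf R^Tb$, the violated term drops by
$$\frac{\|\mathbf R\mathbf W_jv\|^2}{1+v^T(\mathbf Z+4^j\mathbf I)^{-1}v}>2\tau^2.$$
There are thus at most $\ell/(2\tau^2)$ steps. Consequently $\operatorname{tr}\mathbf Z\le\ell/(2\tau^2)$, and $b'^T\mathbf Zb'\le2\ell$ for every mode-2 atom $b'$.

At termination, put $\mathbf W=\sum_j\mathbf W_j\preceq2\mathbf I$ and
$$\mathbf M^{(1)}=\frac{\mathbf R\mathbf W\mathbf R^T}{2\ell\tau},\qquad\mathbf M^{(2)}=\frac{\mathbf Z^{1/2}}{\sqrt{2\ell}},\qquad F_n=\{v:\|\mathbf M^{(n)}v\|>1\}.$$
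Then (T3) holds, the size is $O(\ell/\tau^2)$, and $\|\mathbf M^{(n)}\|_F\le\Delta:=1/\tau$.

*Second step: the certificate.* Let $z\le4^{\ell-1}$ be an eigenvalue of $\mathbf Z$, and let $j\ge0$ be least with $4^j\ge z$. The corresponding eigenvalue of $\mathbf W$ is at least $2^{-j-1}$, and $2^j\le1+2\sqrt z$. Thus $\mathbf W^{-1}\preceq2\mathbf I+4\mathbf Z^{1/2}$.

Let $\kappa\ge1$. Suppose that atoms $a,a'$ satisfy $a^T\mathbf M^{(1)}a\le\kappa$ and $a'^T\mathbf M^{(2)}a'\le\kappa$. Cauchy–Schwarz gives
$$(a^T\mathbf Ra')^2\le(a^T\mathbf R\mathbf W\mathbf R^Ta)(a'^T\mathbf W^{-1}a')\le16\,\ell^{3/2}\tau\kappa^2.\tag{6}$$

*Third step: the pools.* The pool of mode $n$ contains $0$ and the normalized nonzero columns of all products $\mathbf M^{(n)}_{t_j}\cdots\mathbf M^{(n)}_{t_1}$. The products range over past rounds $t_1<\dots<t_j$ with $1\le j\le q$.

Put $\kappa=6\cdot3^q\Delta^{2/q}$. Fix an atom $a$ of $A$, and consider the rounds in which $a^T\mathbf M^{(n)}_ta>\kappa$. Their matrices satisfy the column hypothesis of Property 4, by the definition of $H$. Their average has norm greater than $\kappa$. So there are fewer than $\Delta^2(H+1)$ such rounds.

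Outside $J\Delta^2(H+1)$ rounds, (6) therefore gives
$$\|\mathbf R_t\|_A^2\le C_q\,\tau^{1-5/q}.$$
Choose $q$ with $(1-5/q)(2+\gamma)\ge2$. The right side is then at most $\lambda^2$ for $\tau=c_\gamma\lambda^{2+\gamma}$. Property 2 applies with $Q=\tau^{-2}$ and gives $K=O(\ell\tau^{-4}/\varepsilon)$. This proves (a).

### E.2. The trade-off

Theorem 2 covers $\lambda/8<\tau\le\lambda/2$. Assume $\tau\le\lambda/8$, use the $\sigma$-pools with $\sigma=\lambda/8$, and put
$$m=\lceil24^4\tau^2/\lambda^4\rceil,\qquad\beta=(8/\sqrt m)^m,\qquad\delta^2=\beta(4\tau)^m.$$
The test fits ellipsoids to tensor powers, an idea used in [15].

*First step: the test.* Mark centres in mode 1 as in Appendix D, with separation $m^{-1/2}$. There are at most $e^{Cm}$ of them. If $b$ lies in the unit ball and within $m^{-1/2}$ of a centre, let $o(b)$ be the first such centre, and put
$$\psi(b)=\big(\mathbf R^T(b-o(b))\big)^{\otimes m}.$$

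Give each centre $o$ a matrix $\mathbf V_o$, initially $\delta^2\mathbf I$. While some mode-1 atom $b$ has $\psi(b)^T\mathbf V_{o(b)}^{-1}\psi(b)>1$, mark the first such atom and add $\psi(b)\psi(b)^T$ to $\mathbf V_{o(b)}$. At termination, define two sets:

- $F_1$ contains the vectors that have no centre or satisfy this strict inequality;
- $F_2$ contains the vectors $v'$ with $|b^T\mathbf Rv'|>2\tau$ for some marked mode-1 atom $b$.

Then (T3) holds.

*Second step: the size.* Let $s_i$ be the nonzero singular values of $\mathbf R$. Let $\mathbf\Lambda$ be diagonal in the right singular basis, with $\Lambda_i^2=2\min(1/m,4s_i^2)$. The vector $w=\mathbf R^T(b-o(b))$ satisfies
$$\sum_i\frac{w_i^2}{\Lambda_i^2}\le\frac12\Big(m\|w\|^2+\frac{\|b-o(b)\|^2}4\Big)\le1.$$
So $\psi(b)$ is the image under $\mathbf\Lambda^{\otimes m}$ of a symmetric tensor of norm at most one.

On symmetric tensors, the squared Frobenius norm of this map is the coefficient of $x^m$ in $\prod_i(1-x\Lambda_i^2)^{-1}$. Evaluate the product at $x=m/4$, using $\sum_i\Lambda_i^2\le8$ and $(1-y)^{-1}\le4^y$ on $[0,1/2]$. The coefficient is at most $(4/m)^m4^{2m}=\beta^2$.

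Suppose that $r$ vectors are added at one centre, and let $\mathbf\Psi$ have them as columns. Each addition at least doubles the determinant. With $\|\cdot\|_*$ denoting the nuclear norm, the inequality $\ln(1+x^2)\le x$ gives
$$r\ln2\le\ln\det(\mathbf I+\mathbf\Psi\mathbf\Psi^T/\delta^2)\le\|\mathbf\Psi\|_*/\delta\le\beta\sqrt r/\delta.$$
Hence $r\le3\beta^2/\delta^2\le3(2/\tau)^m$. The size of the test is $\exp(O(m\log(2/\tau)))$.

*Third step: the certificate.* Let $v\notin F_1$ and $v'\notin F_2$ lie in the unit ball. Put $o=o(v)$ and $y=v'^{\otimes m}$. Each column of $\mathbf\Psi$ has inner product at most $(4\tau)^m$ with $y$ in absolute value. Therefore
$$\langle\psi(v),y\rangle^2\le y^T\mathbf V_oy\le\delta^2+r(4\tau)^{2m}\le4\delta^2.$$
It follows that
$$|v^T\mathbf Rv'|\le2\tau+(2\delta)^{1/m}\le2\tau+12\sqrt\tau\,m^{-1/4}\le3\lambda/4.$$
This is (4). Properties 2 and 3 prove (b). $\square$

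## Appendix F. Hardness: proof of Theorem 4

We follow the long-code scheme of [16], over the orthogonal group. The modes beyond the second have dimension one. Their atoms are scalars in $[-1,1]$, which cannot increase $\|\cdot\|_B$. We may therefore describe the samples as matrices.

### F.1. Parameters

Put
$$k=\lfloor1/(16\lambda^2)\rfloor,\quad\theta=\tau\sqrt k,\quad r=\lceil8/\theta\rceil,\quad\rho=1/r,\quad S=300Krk/\theta^2,$$
and take $h,p,p_2$ from Property 5.

For small $c$, condition (3) implies $\tau\ge\lambda^2$. Hence $\lambda/5\le\theta\le1/4$ and $k\theta^2\ge\tau^2/(625\lambda^4)$. Also $S^2/\theta=O(K^2\lambda^{-11})$. For $c$ small enough, (3) therefore gives
$$1000\pi S^2/\theta\le K^2\lambda^{-12}\le e^{(k-2)\theta^2/192}=p^{-\theta/4}.$$
Since $2/(1+\rho)\ge2-\theta/4$, we obtain
$$(Sp)^{2/(1+\rho)}\le S^2p^{2-\theta/4}\le0.004\,p_2.\tag{7}$$

Partition $O(k)$ into $q$ cells of equal Haar measure, so that at least 99% of them are *small*, meaning of spectral diameter at most $0.01$. To do so, take a finite partition into sets of that diameter. Cut each set into pieces of measure $1/q$, with $q$ large, and regroup the leftovers. Write $[z]$ for the cell of $z$, and fix a representative in each cell.

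Let $d,\zeta$ be given by Theorem III for $q$, $\rho$ and the error $0.005\,p_2$. Take a game from Theorem II with soundness $\delta<0.01\,p_2(\zeta/d)^2$. None of these parameters depends on the alphabet $\Sigma$.

We may assume that $|U|=|V|\ge N$ and that both endpoints of a random edge are uniform. Indeed, give each vertex one copy per incident edge. Then sample an edge and an independent copy of each endpoint. This does not change the value of the game.

### F.2. The distribution

Let $\Omega=\Sigma\times\{1,\dots,r\}$, and let the permutations $\pi_e$ act on the first component.

Rows are divided into blocks of size $k$, indexed by $U\times\{1,\dots,q\}^\Omega$. Columns are divided in the same way, with $V$ in place of $U$. Let $n_0$ be the number of blocks per mode, and put $J=3rkn_0$.

A sample is drawn as follows.

1. Draw an edge $e=(u,v)$ and a uniform $x\in\{1,\dots,q\}^\Omega$.
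2. Independently for each $i$, copy $x'_{\pi_e(i)}=x_i$ with probability $\rho$. Otherwise draw $x'_{\pi_e(i)}$ uniformly.
3. Draw all $z_i$ and $z'_i$ independently, from Haar measure conditioned on the cells $x_i$ and $x'_i$.
4. Draw independent Haar matrices $w,w'$. The sample $\mathcal X$ equals $ww'^T/\sqrt k$ in row block $(u,([wz_i])_i)$ and column block $(v,([w'z'_i])_i)$. It is zero elsewhere.

Note that $\|\mathcal X\|_F=1$.

### F.3. Completeness

Suppose that a labelling $\omega$ satisfies a fraction $0.4$ of the edges. For each block $(u,y)$ and each $i\in\{\omega(u)\}\times\{1,\dots,r\}$, take as atoms the $k$ columns of the representative of $y_i$, placed in that block. Do the same for the column blocks, and take the atom $1$ in each remaining mode. This gives $A\in\mathbb A_J$.

The following three events hold together with probability at least $0.4(1-1/e)\,0.97>0.245$:

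- the edge is satisfied;
- one of these $r$ coordinates is copied;
- for the first such coordinate $i$, the cells $[z_i]$, $[wz_i]$ and $[w'z'_{\pi_e(i)}]$ are small.

Since $ww'^T=(wz_i)(w'z_i)^T$, a diagonal code of $\ell_1$ norm $\sqrt k$ then approximates $\mathcal X$ within $0.03$. The loss is at most $0.251$. Hence $f_\lambda(A)\le0.44$.

### F.4. Soundness

Suppose that $B$ has at most $KJ$ atoms per mode and that $f_\tau(B)<0.48$. We show that the game has value greater than $\delta$. The loss equals $1/2$ when $\|\mathcal X\|_B\le\tau$, so $\Pr(\|\mathcal X\|_B>\tau)>0.04$.

*First step: lists.* For each block, list the normalized restrictions of the atoms whose restriction to that block has norm at least $\theta$. An atom contributes to at most $\theta^{-2}$ lists. The average list size is thus at most $S/100$ in each mode.

Call a vertex *light* if the lists of its blocks have average size at most $S$. At least 99% of the vertices on each side are light.

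If $\|\mathcal X\|_B>\tau$, the two blocks of the sample have listed vectors $b,b'$ with $|\langle w^Tb,w'^Tb'\rangle|\ge\theta$. With probability at least $0.02$, this happens and both endpoints are light.

*Second step: functions.* For a unit vector $g$, define
$$\varphi_{u,g}(x)=\Pr\big(\text{some $b$ listed in block }(u,([wz_i])_i)\text{ has }|\langle b,wg\rangle|\ge h\ \big|\ x\big).$$
Define $\varphi_{v,g}(x')$ in the same way.

The tuple $(wz_i)_i$ is Haar distributed and independent of $w$. By Property 5, these functions have mean at most $Sp$ at light vertices, for every $g$.

Now draw $g$ uniformly. Given $(e,x,x')$, the pairs $(z,w)$ and $(z',w')$ are independent. The first step and Property 5 give
$$\mathbb E\big[\mathbf 1_{u,v\text{ light}}\ \varphi_{u,g}(x)\varphi_{v,g}(x')\big]\ge0.02\,p_2.$$
So, with probability at least $0.01\,p_2$ over $(e,g)$, both endpoints are light and
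$$\mathbb E_{x,x'}[\varphi_{u,g}(x)\varphi_{v,g}(x')]\ge0.01\,p_2.$$

*Third step: decoding.* For such a pair $(e,g)$, inequality (7) and Theorem III give a coordinate $i$ with
$$\mathrm{Inf}_i^{\le d}(\varphi_{u,g})\ge\zeta,\qquad\mathrm{Inf}_{\pi_e(i)}^{\le d}(\varphi_{v,g})\ge\zeta.$$
Each function has at most $d/\zeta$ coordinates of this influence.

Draw $g$. Label each vertex by the first component of a random such coordinate of its function, or arbitrarily if there is none. The expected fraction of satisfied edges is at least $0.01\,p_2(\zeta/d)^2>\delta$, as claimed.

### F.5. End of the proof

The dimensions and $J$ are polynomial in the size of the game. Given $\pi_e$, the joint law of the cell indices and the nonzero block does not depend on the game.

Round that block within $10^{-3}$ to a finite set of rational matrices in the unit ball. Approximate the resulting finite law by a dyadic one, within $10^{-3}$ in total variation. Sampling then takes polynomial time.

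Losses are 1-Lipschitz on the unit ball, because their gradient is the optimal residual. Every risk therefore changes by at most $0.002$.

The assumed algorithm thus has $\mathbb Ef_\tau(B)\le0.462$ when the game has value at least $0.4$. It has $\mathbb Ef_\tau(B)\ge0.478$ when the value is at most $\delta$. Independent runs, each evaluated on a fresh sample, distinguish the two cases with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

## Published results used in the analysis

**Theorem I (Sudakov minoration [20]).** *If $v_1,\dots,v_r$ have pairwise distances at least $\sigma$ and $g$ is standard Gaussian, then $\sigma\sqrt{\log r}\le C\,\mathbb E\max_i\langle g,v_i\rangle$.*

Since $\mathbb E\|\mathbf R^{(n)}g\|\le1$, a subset of the unit ball that is $\sigma$-separated for $|\cdot|_n$ has at most $e^{C/\sigma^2}$ elements.

**Theorem II (consequence of the 2-to-2 theorem, completed in [17]).** *A unique game is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of an alphabet $\Sigma$ on each edge. Its value is the largest fraction of edges $e=(u,v)$ with $\pi_e(\omega(u))=\omega(v)$, over labellings $\omega$. For every $\delta>0$, there is an alphabet for which it is NP-hard to distinguish value at least $0.4$ from value at most $\delta$.*

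**Theorem III ([18, Theorem 3.1], with Gaussian hypercontractivity [19]).** *Fix $q$, $0<\rho<1$ and $\xi>0$. There are $d$ and $\zeta>0$ such that the following holds for every finite set $\Omega$. Let $x$ be uniform in $\{1,\dots,q\}^\Omega$. Let $x'$ copy each coordinate independently with probability $\rho$ and resample it otherwise. Let $\varphi,\varphi'$ take values in $[0,1]$, with*
$$\min\big(\mathrm{Inf}_i^{\le d}(\varphi),\mathrm{Inf}_i^{\le d}(\varphi')\big)<\zeta\quad\text{for all }i.$$
*Then*
$$\mathbb E[\varphi(x)\varphi'(x')]\le(\mathbb E\varphi\ \mathbb E\varphi')^{1/(1+\rho)}+\xi.$$

Here $\mathrm{Inf}_i^{\le d}$ is the Fourier weight on the sets of at most $d$ coordinates that contain $i$. For a function with values in $[0,1]$, these influences sum to at most $d$.
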